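# Prediction in High-Dimensional Gaussian Copula Regression: Minimax Rates and a Sharp Threshold for Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction at a given covariate value in sparse Gaussian copula regression, assuming a well-conditioned latent correlation matrix and a Lipschitz inverse response transformation. The target depends on a linear functional whose weights must be learned from $b$ reference observations of the covariates. These are either the training observations or an unlabeled sample recorded on a new scale. Let $s$ be the sparsity, and let each coordinate of the new point lie between its $\delta$ and $1-\delta$ quantiles. In the ultra-sparse regime, with the target restricted to an attainable range covered by the sample, we find the minimax rate once $b\delta$ exceeds a multiple of $\log s$. Below a smaller multiple no predictor is consistent, provided $s$ exceeds a power of $\log b$. For fixed $\delta$ and a reference sample on a new scale, we identify the exact constant: the infimum of the $a$ for which $b=\lceil a\log s\rceil$ permits consistent prediction is given by an obstacle problem for subharmonic functions. Normal scores need $b\gg\sqrt s$ in that setting. If the target is unrestricted, consistency requires a training sample of size exponential in $s$.

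# 1 Introduction

A regression model is often fitted in order to predict the response of one new individual. If the model is linear only after unknown transformations, that individual's covariates must first be placed on the transformed scale. Each coordinate contributes a small error at this step, and in high dimensions the errors can accumulate.

The Gaussian copula regression model of Cai and Zhang [1] builds on the nonparanormal model [9]. One observes $n$ independent copies of $(Y,\boldsymbol X)\in\mathbb R^{1+p}$, where
$$
(f_0(Y),f_1(X_1),\dots,f_p(X_p))\sim N(0,\Sigma),\qquad \operatorname{diag}(\Sigma)=\mathbf 1,
$$
for unknown strictly increasing functions $f_j$. The vector $\boldsymbol\beta=\Sigma_{XX}^{-1}\Sigma_{XY}$ has at most $s$ nonzero entries. The conditional median of $Y$ at a point $\boldsymbol x^*$ is
$$
\mu^*=f_0^{-1}(t),\qquad t=\sum_{j=1}^p\beta_j\xi_j,\qquad \xi_j=f_j(x_j^*). \tag{1}
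$$

Theorem 2.2 of [1] states the error bound $s\sqrt{\log p/n}$ for a predictor that estimates the weights $\xi_j$ by normal scores. The authors call this bound tight, by comparison with the lower bound of Cai and Guo [2] for functionals with known weights. Later work has refined the estimation of $\boldsymbol\beta$ [16, 17]. In particular, Zhao [16] obtains the linear-model rates with no restriction on $\|\boldsymbol\beta\|_1$. These results do not determine what it costs not to know the weights.

This paper determines that cost in two sampling designs.

* In the **shared design**, which is that of [1], the training covariates serve as the reference sample, and $b=n$.
* In the **new-scale design**, $\boldsymbol x^*$ comes with an independent unlabeled sample of $b$ covariate vectors. They have latent correlation $\Sigma_{XX}$ and the transformations $f_1,\dots,f_p$ in (1). The training covariates have their own unknown transformations. This is the situation when a predictor is moved to a new measurement platform, as in [4].

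Under the conditions of Theorem 2.1, the minimax rate has three terms, due to the coefficients, the weights and the response transformation. One of those conditions is $b\delta\gtrsim\log s$, and Theorem 3.1 shows that it cannot be dropped. When it fails, there can be no consistent predictor even though $\boldsymbol\beta$ and $f_0$ are known and each weight can be estimated consistently.

Our main result, Theorem 3.2, gives the exact constant at this transition for fixed $\delta$ in the new-scale design. When each $x_j^*$ lies between its quartiles, for example, the critical reference size is between $0.37\log s$ and $0.44\log s$.

The closest earlier work concerns additive functionals of many parameters. Moment matching and polynomial approximation for such problems were developed in [3, 7, 8, 15]. Taylor bias correction in binomial models is studied in [6], and the scale $b\asymp\log s$ appears in learning populations of binomial parameters [13, 14]. We also use the duality between estimators and pairs of priors due to Polyanskiy and Wu [10]. The additional idea here is to express the variance of an estimator as a growth condition in the complex plane. A weighted form of the Bernstein–Walsh argument then gives matching constants. We are not aware of an earlier exact threshold of this kind.

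Section 2 presents the predictor and the minimax rate, and Section 3 treats the threshold. Section 4 discusses limitations. The proofs are in Sections 5 and 6.

# 2 Minimax Prediction

We first fix notation. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$
z_q=\Phi^{-1}(1-q),\qquad r(N,q)=\{Nq\log(1/q)\}^{-1/2}.
$$
A constant $M\ge2$ is fixed throughout. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $M$.

The parameter space consists of all models and points $\boldsymbol x^*$ such that

1. the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|\boldsymbol\beta\|_0\le s$;
2. $|f_0(u)-f_0(v)|\ge|u-v|$ for all $u,v$;
3. $\max_j|\xi_j|\le z_\delta$;
4. $|t|\le z_{\delta_0}$.

Condition 3 puts each $x_j^*$ between the $\delta$ and $1-\delta$ quantiles of its margin. Condition 4 does the same for $\mu^*$ with $\delta_0$, and it is void if $\delta_0=0$. We always take $0<\delta<1/2$, $\delta_0\le1/20$ and $2\le s\le p$. The minimax error is
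$$
R=\inf\Big\{\varepsilon:\ \text{some predictor }\hat\mu\text{ satisfies }\sup P(|\hat\mu-\mu^*|>\varepsilon)\le\tfrac14\Big\},
$$
where the supremum is over the parameter space.

## 2.1 Estimation of the Weights

Put $\gamma=1-2\delta$ and $I=[-\gamma,\gamma]$, and expand
$$
g(\theta)=\Phi^{-1}\Big(\frac{1+\theta}2\Big)=\sum_{k\ge1}c_k\theta^k,\qquad|\theta|<1.
$$
Fix a coordinate $j$. Let $B_i=1$ if its $i$th reference value is at most $x_j^*$, and $B_i=-1$ otherwise. The $B_i$ are independent with a common mean $\theta_j\in I$, and $\xi_j=g(\theta_j)$.

Let $U_k$ be the average of all products of $k$ distinct $B_i$. It is unbiased for $\theta_j^k$. We estimate $\xi_j$ by
$$
\hat\xi_j=\sum_{k\le b/2}c_kU_k. \tag{2}
$$
The $U_k$ can be computed from $U_0=1$ and $(b-k)U_{k+1}=(\sum_iB_i)U_k-kU_{k-1}$.

**Algorithm 1:** Prediction with bias-corrected weights

1. In the shared design, use the covariates of $\lceil n/2\rceil$ observations as the reference sample, and withhold those observations from Step 2.
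2. Compute the normal-score Lasso $\hat{\boldsymbol\beta}$ of [16] from the training data.
3. Compute each $\hat\xi_j$ from the reference sample by (2). Let $\hat t$ be $\sum_j\hat\beta_j\hat\xi_j$, truncated to $[-z_{\delta_0},z_{\delta_0}]$.
4. Output the empirical $\Phi(\hat t)$-quantile of $Y_1,\dots,Y_n$.

## 2.2 The Minimax Rate

**Theorem 2.1.** *There are constants $c_0,p_0>0$, depending only on $M$, such that the following holds in either design. Suppose that $\delta\le1/20$, $p\ge p_0$, $s\le p^{1/3}$, and*
$$
s^2\log p\,\log(1/\delta)\le c_0n,\qquad n\delta_0\ge1,\qquad z_{\delta_0}\le\tfrac12z_\delta\sqrt s,\qquad b\delta\ge6\log(es).
$$
*Then*
$$
R\asymp s\sqrt{\frac{\log p\,\log(1/\delta)}n}+\frac1{\sqrt{b\delta\log(1/\delta)}}+\frac1{\sqrt{n\delta_0\log(1/\delta_0)}}, \tag{3}
$$
*and Algorithm 1 attains this rate.*

The condition on $z_{\delta_0}$ ensures that the boundary in Condition 4 can be reached. It is used only for the lower bound.

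In the shared design with fixed $\delta$ and $\delta_0$, the rate (3) is the one announced in [1]. Some restriction such as Condition 4 is needed for this.

**Proposition 2.2.** *If $\delta\le1/20$ and $\delta_0=0$, then in either design*
$$
R\gtrsim\min\{1,\ e^{s/12}/\sqrt n\}.
$$

With $p=n$ and $s=\lceil6\log n\rceil$, no predictor is consistent, although $s\sqrt{\log p/n}\to0$. Thus Theorem 2.2 in the December 2015 version of [1], which does not restrict $t$, needs an additional hypothesis. We make no claim about later versions.

The bias correction in (2) also matters. Let $\tilde F_j$ be the empirical distribution function of the $j$th reference coordinate, truncated to $[1/(2b),1-1/(2b)]$ so that its normal score is finite.

**Proposition 2.3.** *In either design, suppose that $\delta\le1/20$, $b\to\infty$, $b\delta\ge\log b$ and $s/(b\delta)\to\infty$. There are parameter points, with $f_0$ the identity, at which*
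$$
\Big|\sum_j\beta_j\Phi^{-1}\{\tilde F_j(x_j^*)\}-\mu^*\Big|\gtrsim\sqrt{\frac s{b\delta}}\;r(b,\delta)
$$
*with probability tending to one.*

For such a fixed $\delta$, normal scores therefore need $b\gg\sqrt s$, even when $\boldsymbol\beta$ and $f_0$ are known.

# 3 The Threshold for Consistent Prediction

We turn to the condition $b\delta\gtrsim\log s$. The first result shows that its order is correct.

**Theorem 3.1.** *There are absolute constants $c,s_0>0$ such that, in either design, $R\ge1/8$ whenever*
$$
\delta\le1/20,\qquad s_0\le s\le n,\qquad\log b\le s^{1/20},\qquad b\delta\le c\log s.
$$
*This remains true if $\Sigma$ and $f_0$ are known.*

In the shared design, suppose $s$ is a power of $n$ and the first term of (3) tends to zero. Under the other conditions of Theorem 2.1, the point $\boldsymbol x^*$ can then be moved out to tail probabilities of order $(\log s)/n$, and no further.

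The exact constant is described by an extremal problem. Let $J=(-\infty,-1]\cup[1,\infty)$, and for $\zeta\in\mathbb C$ define
$$
Q_\theta(\zeta)=\frac12\log\Big(1+\frac{|\zeta-\theta|^2}{1-\theta^2}\Big),\qquad Q(\zeta)=\min_{\theta\in I}Q_\theta(\zeta).
$$

**Definition 1.** *A subharmonic function $u$ on $\mathbb C$ is admissible at level $\eta$ if*
$$
u\le Q\ \text{ on }\mathbb C,\qquad u\le-\eta\ \text{ on }I,\qquad u\ge0\ \text{ on }J.
$$
*Let $\eta(\delta)$ be the supremum of the levels at which an admissible function exists, and put $a^*(\delta)=1/\{2\eta(\delta)\}$.*

The three constraints correspond to bounded variance, exponentially small bias, and the branch cuts of the normal quantile function.

**Theorem 3.2.** *Consider the new-scale design with fixed $\delta\in(0,1/2)$ and fixed $\delta_0>0$. Let $s\to\infty$ through the integers, with $p=p(s)$ and $n=n(s)$ satisfying $s^2\log p/n\to0$. Let $b=\lceil a\log s\rceil$ for a fixed $a>0$.*

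1. *If $a>a^*(\delta)$, then $R\le C\big(s\sqrt{\log p/n}+b^{-1/2}\big)$ for all large $s$, where $C=C(a,\delta,\delta_0,M)$. In particular, $R\to0$.*
2. *If $a<a^*(\delta)$, then $\limsup_{s\to\infty}R\ge1/8$, even if $\Sigma$ and $f_0$ are known.*

Thus the parametric error $b^{-1/2}$ for the weights is available as soon as $a$ passes the critical value. That value has explicit bounds.

**Proposition 3.3.** *With $\kappa=2\sqrt{\delta(1-\delta)}$,*
$$
\kappa\operatorname{artanh}\kappa\le\eta(\delta)\le\operatorname{artanh}\kappa .
$$
*Moreover, $\eta(\delta)\asymp\delta$ as $\delta\to0$.*

At $\delta=1/4$ this gives $0.37<a^*<0.44$. The upper bound $\operatorname{artanh}\kappa$ is the Bernstein–Walsh exponent for best polynomial approximation of $g$ on $I$. It is of order $\sqrt\delta$, whereas $\eta(\delta)$ is of order $\delta$. For small $\delta$, then, best approximation alone gives the wrong threshold. Polynomials with small enough bias exist well before any of them can be estimated with bounded variance.

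# 4 Discussion

Unknown transformations do not change the rate for estimating $\boldsymbol\beta$ in this model, but they impose two requirements on prediction. The target must be covered by the observed responses. In addition, the expected number of reference observations on each side of each $x_j^*$ must be at least of order $\log s$.

These are worst-case statements about a given point. They do not describe the average error at a random $\boldsymbol x^*$, where the biases can cancel.

The exact constant is proved only for fixed $\delta$ in the new-scale design. In the shared design we determine the order of the threshold. Part 2 of Theorem 3.2 excludes consistency but gives its lower bound along a subsequence, whereas Theorem 3.1 holds for every large $s$. We do not know a closed form for $\eta(\delta)$.

# 5 Proofs

This section proves the main results from six lemmas, whose proofs are in Section 6. We use the following standard consequences of the Mills ratio bounds.

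* $\phi(z_q)\asymp q\sqrt{\log(1/q)}$ for $q\le3/4$, and $z_q\asymp\sqrt{\log(1/q)}$ for $q\le1/3$.
* If $z_q\ge1$, then $\phi(z_q)\le2qz_q$ and $1-\Phi(z_q-2/z_q)\lesssim q$.

Also, $r(N,q)\lesssim r(N,\delta)$ for $\delta\le q\le1/2$.

## 5.1 Technical Tools

**Lemma 5.1.** *At $y=\Phi^{-1}(u)$, the $l$th derivative of $\Phi^{-1}$ is $A_l(y)/\phi(y)^l$. Here $A_l$ is a polynomial with nonnegative coefficients and leading term $(l-1)!\,y^{l-1}$. The function $g$ extends holomorphically to $\mathbb C\setminus J$, and all $c_k\ge0$.*

Below, $E_\theta$ refers to $b$ independent signs with mean $\theta$, and $N$ is the number of positive signs. The map $h\mapsto P_h(\theta)=E_\theta h(N)$ is a bijection from functions on $\{0,\dots,b\}$ to polynomials of degree at most $b$. We write $dA$ for planar Lebesgue measure.

**Lemma 5.2.** *Let $h$ be complex-valued, $|\theta|<1$ and $v=1-\theta^2$. Then*
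$$
E_\theta|h|^2=\sum_{l=0}^b\Big|\frac{P_h^{(l)}(\theta)}{l!}\Big|^2\frac{v^l}{\binom bl}
=\frac{b+1}\pi\int_{\mathbb C}\frac{|P_h(\theta+\sqrt v\,w)|^2}{(1+|w|^2)^{b+2}}\,dA(w), \tag{4}
$$
*and $|P_h(\zeta)|\le(E_\theta|h|^2)^{1/2}e^{bQ_\theta(\zeta)}$ for all $\zeta\in\mathbb C$.*

The next lemma reduces the upper bounds to one coordinate.

**Lemma 5.3.** *Suppose $p\ge p_0$, $s^2\log p\le c_0n$ and $n\delta_0\ge1$. In Algorithm 1, replace (2) by any real statistic of the reference signs. Suppose that, as an estimator of $g(\theta)$, it has absolute bias at most $\varepsilon_1$ and standard deviation at most $\varepsilon_2$ throughout $I$. Then with probability at least $3/4$,*
$$
|\hat\mu-\mu^*|\lesssim z_\delta s\sqrt{\log p/n}+\sqrt s\,\varepsilon_1+\varepsilon_2+r(n,\delta_0).
$$

The remaining lemmas serve the lower bounds.

**Lemma 5.4.** *Let $T$ be $0$ on $(-\infty,y-w]$, be $1$ on $[y,\infty)$, and be linear in between. Start from identity transformations and replace one of them by $f(x)=x+\varepsilon T(x)$, where $\varepsilon>0$. The Kullback–Leibler divergence from the original to the new law of one observation is at most*
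$$
\tfrac12\varepsilon^2(w^{-2}+M)\{1-\Phi(y-w)\}.
$$
*If $\varepsilon\le w/2$, then $f^{-1}(y)\le y-\varepsilon/2$.*

For priors $\pi_0,\pi_1$ on $I$, let $m_0,m_1$ be the resulting laws of $N$, and put $\Delta=\int g\,d(\pi_1-\pi_0)$.

**Lemma 5.5.** *Let $k=\lfloor s/2\rfloor$. Suppose that*
$$
\mathrm{TV}(m_0^{\otimes k},m_1^{\otimes k})\le1/4,\qquad\sqrt k\,\Delta\ge32(1+z_\delta).
$$
*Then $R\ge1/8$ in the new-scale design, even with $\Sigma$ and $f_0$ known. The same holds in the shared design if, in addition, $\delta\le1/20$, both priors are supported on $[1-4\delta,1-2\delta]$, and $n(\delta+s\delta^2z_\delta^2)/(k\Delta^2)$ is below a small absolute constant.*

**Lemma 5.6** (Adapted from [10]). *Let $\tau>0$ and $K\ge1$. Suppose that every pair of priors with*
$$
\sum_N\frac{\{m_1(N)-m_0(N)\}^2}{m_1(N)+m_0(N)}\le\tau^2 \tag{5}
$$
*has $\Delta\le K\tau$. Then some real $h$ satisfies $|P_h(\theta)-g(\theta)|\le2K\tau$ and $E_\theta h^2\le16K^2$ for all $\theta\in I$.*

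## 5.2 Proof of Theorem 2.1

**Step 1: the upper bound.** Let $b'\ge b/2$ be the reference size used by the algorithm, and let $K=\lfloor b'/2\rfloor\ge b'/3$. For $\theta\in I$ put
$$
q=\frac{1-|\theta|}2\ge\delta,\qquad v=1-\theta^2\in[2q,4q],\qquad y=\sqrt{1-v/2}.
$$
Since $(1-y)/2\ge q/4$, we have $g'(y)\lesssim1/\{q\sqrt{\log(1/q)}\}$.

For $k\le K$, identity (4) and the inequality $\binom kl/\binom{b'}l\le(k/b')^l$ give
$$
\operatorname{Var}_\theta U_k\le\Big(\theta^2+\frac{kv}{b'}\Big)^k-\theta^{2k}\le\frac{k^2v}{b'}\,y^{2(k-1)}.
$$
Because $c_k\ge0$, Minkowski's inequality yields
$$
\operatorname{sd}_\theta(\hat\xi)\le\sqrt{v/b'}\sum_kkc_ky^{k-1}=\sqrt{v/b'}\,g'(y)\lesssim r(b,\delta).
$$
Next, $\theta^2/y^2\le1-v/2\le e^{-q}$. The absolute bias is therefore
$$
\sum_{k>K}c_k|\theta|^k\le\frac{g'(y)}K\Big(\frac{|\theta|}y\Big)^K\lesssim e^{-b\delta/12}\,r(b,\delta)\le s^{-1/2}r(b,\delta).
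$$
Lemma 5.3 gives the upper bound.

For the lower bound we use Le Cam's method. If two laws of the data have total variation distance at most $1/4$ and their targets differ by $D$, then $R\ge D/2$. Either law may be a mixture of parameter points with a common target.

In each construction, $\Sigma_{XX}$ is the identity and $\|\boldsymbol\beta\|_2\le1/2$, so Condition 1 holds. Unspecified transformations are the identity, and unspecified coordinates of $\boldsymbol\beta$ and $\boldsymbol x^*$ are zero.

**Step 2: the coefficients.** This is the usual sparse mixture argument, as in [2]. Take $x_j^*=z_\delta$ for every $j$. Compare $\boldsymbol\beta=0$ with $\boldsymbol\beta=\tau\mathbf 1_S$, where $S$ is a uniform subset of size $s$ and $\tau^2=\log p/(16n)$. The targets differ by $s\tau z_\delta$, which is at most $1$ for small $c_0$.

Under the null, the one-observation likelihood ratios for $\boldsymbol\beta$ and $\boldsymbol\beta'$ have inner product $(1-\boldsymbol\beta^\top\boldsymbol\beta')^{-1}$. Comparing the hypergeometric overlap with a binomial variable gives
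$$
1+\chi^2\le Ee^{2n\tau^2|S\cap S'|}\le\Big(1+\frac sp\,p^{1/8}\Big)^s\le\exp(p^{-5/24}).
$$
For $p\ge p_0$, this proves the lower bound by the first term of (3).

**Step 3: the weights.** Put $y=z_\delta-1/z_\delta$, $x_1^*=y$, $x_2^*=-y$ and $\beta_1=\beta_2=1/4$. Perturb $f_1$ as in Lemma 5.4, with $w=1/z_\delta$ and $\varepsilon=c\,r(b,\delta)$. For small $c$ we have $\varepsilon\le1/z_\delta$, so Conditions 3 and 4 hold. Only $b$ observations are affected, and their divergence is $\lesssim b\varepsilon^2z_\delta^2\delta\lesssim c^2$. The targets are $0$ and $\varepsilon/4$.

**Step 4: the response transformation.** For $j\le s$, take $\beta_j=1/(2\sqrt s)$ and $x_j^*=2z_{\delta_0}/\sqrt s\le z_\delta$. Then $t=z_{\delta_0}$. Perturb $f_0$ with $y=t$, $w=1/t$ and $\varepsilon=c\,r(n,\delta_0)\le w/2$. Condition 2 is preserved, the total divergence is $\lesssim c^2$, and the target moves by at least $\varepsilon/2$.

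The largest of the three lower bounds is of the order of their sum. □

## 5.3 Proofs of Propositions 2.2 and 2.3

We keep the conventions of Section 5.2.

For Proposition 2.2, take $\beta_j=1/(2\sqrt s)$ and $x_j^*=z_{1/20}$ for $j\le s$. Then $t=z_{1/20}\sqrt s/2>1$ and $t^2\ge2s/3$. Perturb $f_0$ with $y=t$ and $w=1$. Since $(t-1)^2\ge t^2/2-1$, the total divergence is
$$
\lesssim n\varepsilon^2e^{-(t-1)^2/2}\lesssim n\varepsilon^2e^{-s/6}.
$$
The choice $\varepsilon=\min\{1/2,\,ce^{s/12}/\sqrt n\}$ proves the claim.

For Proposition 2.3, consider a coordinate with weight $y\in\{z_\delta,z_\delta/2\}$. Let $q=1-\Phi(y)$, and let $\hat q$ be its empirical counterpart.

On $[q/2,3q/2]$, the $l$th derivative of $q'\mapsto z_{q'}$ has magnitude of order $1/(yq^l)$ for $l\le3$, by Lemma 5.1. The probability that $\hat q$ leaves this interval is at most $2e^{-bq/12}$. The truncated score and $y$ are both $O(\sqrt{\log b})=O(\sqrt{bq})$, so that event contributes negligibly to the first two moments.

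A second-order Taylor expansion, with $E|\hat q-q|^3\lesssim(q/b)^{3/2}$, now gives variance $\lesssim r(b,q)^2$ and bias
$$
(1+o(1))\frac{y\,\psi(y)}{2b},\qquad\psi(y)=\frac{\Phi(y)\{1-\Phi(y)\}}{\phi(y)^2}.
$$
The bias changes sign with $y$.

Take $\beta_j=1/(2\sqrt s)$ on $3\lfloor s/3\rfloor$ coordinates. Give one third of them the weight $z_\delta$ and the others the weight $-z_\delta/2$. Then $t=0$. The function
$$
y\{1-\Phi(y)\}/\phi(y)=\int_0^\infty e^{-u-u^2/(2y^2)}\,du
$$
is increasing, so $\psi(z_\delta)/\psi(z_\delta/2)\ge\frac12e^{3z_\delta^2/8}>e/2$. The biases therefore do not cancel. Their weighted sum is of order
$$
\frac{\sqrt s\,z_\delta\psi(z_\delta)}b\asymp\frac{\sqrt s}{b\delta z_\delta}\asymp\sqrt{\frac s{b\delta}}\;r(b,\delta).
$$
The standard deviation is $\lesssim r(b,\delta)$, and Chebyshev's inequality completes the proof. □

## 5.4 Proof of Theorem 3.1

The parameter space grows as $\delta$ decreases, so we may assume $\delta\ge1/(20b)$. Then $z_\delta\le2s^{1/40}$ for large $s$.

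Let $L=\lfloor(\log s)/8\rfloor$ and $q_i=\delta(1+i/L)$ for $0\le i\le L$. One prior gives mass $2^{1-L}\binom Li$ to $\theta=1-2q_i$ for even $i$, and the other does so for odd $i$. Integration against their difference is $\pm2^{1-L}$ times an $L$th finite difference in $q$, with step $\delta/L$.

For $q\in[\delta,2\delta]$, Lemma 5.1 gives
$$
\Big|\frac{d^Lz_q}{dq^L}\Big|\ge\frac{(L-1)!\,z_q^{L-1}}{(2qz_q)^L}\ge\frac{(L-1)!}{z_\delta(4\delta)^L}.
$$
Label the priors so that $\Delta>0$. The mean value theorem for finite differences and $L!\ge(L/e)^L$ give $\Delta\ge(8e)^{-L}/(Lz_\delta)$. Since $\log(8e)/8<0.385$, for large $s$ we obtain
$$
\sqrt k\,\Delta\ge s^{0.11}/z_\delta\ge32(1+z_\delta).
$$

The $L$th derivative in $q$ of the $\mathrm{Bin}(b,q)$ mass function has $\ell_1$ norm at most $(2b)^L$. Hence
$$
\mathrm{TV}(m_0,m_1)\le(b\delta/L)^L\le e^{-17L}\le s^{-2}
$$
for small $c$ and large $s$. The $k$-fold products are then at distance at most $1/s$.

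In the shared design, $n\delta\le\log s$ and $s\le n$ give
$$
\frac{n(\delta+s\delta^2z_\delta^2)}{k\Delta^2}\lesssim z_\delta^4s^{-0.22}\log^2s\to0.
$$
Lemma 5.5 therefore applies in both designs. □

## 5.5 Proof of Theorem 3.2

Constants in this proof may depend on $a$ and $\delta$. Put $\eta'=1/(2a)$.

**Step 1: a smooth weight with strict margins.** Suppose $a>a^*$. Choose $u$ admissible at a level $\eta_1>\eta'$. Replacing $u$ by $\max(u,-\eta_1)$, we may assume it is bounded below.

Let $u_0(\zeta)=\frac12\log\max(|\zeta|,\gamma)$. This function is subharmonic, negative on $I$ and nonnegative on $J$. The identity
$$
e^{2Q_\theta(\zeta)}=\frac{|1+\zeta|^2}{2(1+\theta)}+\frac{|1-\zeta|^2}{2(1-\theta)} \tag{6}
$$
and the Cauchy–Schwarz inequality give
$$
e^{Q(\zeta)}\ge\tfrac12(|1+\zeta|+|1-\zeta|)\ge\max(1,|\zeta|). \tag{7}
$$
Moreover, $Q$ vanishes only on $I$. Thus $Q-u_0$ is continuous, positive and tends to infinity, so it has a positive minimum.

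Take $(1-\lambda)u+\lambda u_0$ for a small $\lambda>0$, and convolve it with a smooth radial probability density of small support. Convolution does not decrease a subharmonic function. It increases the upper bounds by arbitrarily little, because $Q$ is Lipschitz, $u$ is upper semicontinuous and $I$ is compact. We obtain a smooth subharmonic $V$ and an $\varepsilon>0$, neither depending on $b$, such that
$$
V\le Q-2\varepsilon\ \text{ on }\mathbb C,\qquad V<-\eta'-2\varepsilon\ \text{ on }I,\qquad V\ge0\ \text{ on }J, \tag{8}
$$
and $V(\zeta)\to\infty$ as $|\zeta|\to\infty$.

**Step 2: construction of the estimator.** The set $\{V\le-\varepsilon\}$ is compact, avoids $J$, and contains a neighborhood of $I$. Choose $\chi\in C_c^\infty(\mathbb C\setminus J)$ equal to $1$ near this set.

We use Hörmander's theorem [5, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\omega|^2e^{-\varphi}dA<\infty$, then $\bar\partial W=\omega$ has a solution with
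$$
\int\frac{|W|^2e^{-\varphi}}{(1+|\zeta|^2)^2}\,dA\le\int|\omega|^2e^{-\varphi}\,dA .
$$
Apply it with $\varphi=2bV$ and $\omega=g\,\bar\partial\chi$. Since $V>-\varepsilon$ on the support of $\omega$,
$$
\int\frac{|W|^2e^{-2bV}}{(1+|\zeta|^2)^2}\,dA\le Ce^{2b\varepsilon}. \tag{9}
$$
The function $P=\chi g-W$ is entire. From $V\le Q\le\frac12\log(1+|\zeta|^2)$ we get $\int|P|^2(1+|\zeta|^2)^{-b-2}dA<\infty$. So $P$ is a polynomial of degree at most $b$. Write $P=P_h$.

Near $I$, the function $W=g-P$ is holomorphic. Apply the submean inequality to $|W|^2$ on discs of a fixed small radius. By (8) and (9),
$$
\sup_I|P-g|\le Ce^{-b\eta'-b\varepsilon}\le Cs^{-1/2}e^{-b\varepsilon}. \tag{10}
$$

For the variance, apply (4) to $h-g(\theta)$, whose polynomial is $\{\chi g-g(\theta)\}-W$. The function $\chi g$ is globally Lipschitz and equals $g$ on $I$. Its contribution to the integral is at most
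$$
C\,\frac{b+1}\pi\int\frac{|w|^2}{(1+|w|^2)^{b+2}}\,dA(w)=\frac Cb.
$$
After a change of variables, the contribution of $W$ is at most
$$
Cb\int\frac{|W|^2e^{-2bQ_\theta}}{(1+|\zeta|^2)^2}\,dA\le Cb\,e^{-2b\varepsilon},
$$
by (8) and (9). Thus $E_\theta|h-g(\theta)|^2\le C/b$ uniformly on $I$. Part 1 follows from Lemma 5.3, applied to $\operatorname{Re}h$, together with (10).

**Step 3: from a predictor to polynomials.** Now suppose that $\limsup R<1/8$. We show that $\eta'\le\eta(\delta)$, which proves part 2.

For each large integer $b$, take $s=\lfloor e^{b/a}\rfloor$, so that $\lceil a\log s\rceil=b$. Let $k=\lfloor s/2\rfloor$ and $\tau=1/(4\sqrt k)$. The left side of (5) dominates $\sum_N(\sqrt{m_1}-\sqrt{m_0})^2$. Hence (5) implies $\mathrm{TV}(m_0^{\otimes k},m_1^{\otimes k})\le1/4$.

By Lemma 5.5, every pair of priors satisfying (5) has $\Delta\le128(1+z_\delta)\tau$. Lemmas 5.6 and 5.2 then give, for every large $b$, a real polynomial $P_b$ of degree at most $b$ with
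$$
\sup_I|P_b-g|\le Ce^{-b\eta'},\qquad|P_b|\le Ce^{bQ}\ \text{ on }\mathbb C. \tag{11}
$$

**Step 4: from polynomials to an admissible function.** Let $D_b=P_{b+1}-P_b$. Let
$$
G(\zeta)=\log\big|\{\zeta+\sqrt{\zeta^2-\gamma^2}\}/\gamma\big|
$$
be the Green function of $\mathbb C\setminus I$ with pole at infinity. It is continuous, nonnegative and zero on $I$. Bernstein's lemma [11, Theorem 5.5.7] gives $|D_b|\le e^{(b+1)G}\sup_I|D_b|$.

The functions $v_b=\max(b^{-1}\log|D_b|,-\eta')$ are subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $v$ of $\limsup_bv_b$ is therefore subharmonic [11, Theorem 3.4.3]. By (11) and the continuity of $Q$ and $G$,
$$
v\le Q,\qquad v\le G-\eta'.
$$

Let $O$ be the component of the open set $\{v<0\}$ that contains $I$. Hartogs' lemma [5, Theorem 1.6.13] says that a pointwise bound on the upper limit of such a sequence holds uniformly on compact sets, up to any positive error. So on each compact subset of $O$, the $|D_b|$ decay geometrically. Hence $P_b$ converges locally uniformly on $O$ to a holomorphic function $F$.

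Since $F=g$ on $I$ and $\Phi$ is entire, the identity theorem gives
$$
\Phi(F(\zeta))=(1+\zeta)/2\qquad\text{on }O.
$$
The $P_b$ are real, so $F$ is real on $O\cap\mathbb R$. There the left side lies in $(0,1)$. It follows that $O\cap J=\emptyset$.

Define $u=v$ on $O$ and $u=\max(v,0)$ elsewhere. This function is upper semicontinuous and satisfies $u\ge v$. At points where $u=v$, it inherits the submean inequality from $v$. Every other point lies in another component of $\{v<0\}$, on which $u$ is identically zero. So $u$ is subharmonic.

Finally, $u\le Q$ everywhere, $u\le-\eta'$ on $I$, and $u\ge0$ on $J$. Thus $u$ is admissible at level $\eta'$. □

## 5.6 Proof of Proposition 3.3

We have $\kappa^2=1-\gamma^2$ and $G(1)=\operatorname{artanh}\kappa$.

If $u$ is admissible at level $\eta$, then $u+\eta-G$ is subharmonic off $I$, bounded above, and at most zero on $I$. By the extended maximum principle it is at most zero everywhere. Evaluating at $1$ gives $\eta\le G(1)$.

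For the lower bound, put $\alpha=(|1+\zeta|+|1-\zeta|)/2$. The point $\zeta$ lies on the ellipse with semiaxes $\alpha$ and $\sqrt{\alpha^2-1}$. This ellipse is enclosed by the level curve of $G$ with semiaxes $\alpha$ and $\sqrt{\alpha^2-\gamma^2}$. By (7),
$$
G(\zeta)-G(1)\le\int_1^\alpha\frac{dx}{\sqrt{x^2-\gamma^2}}\le\frac{\log\alpha}\kappa\le\frac{Q(\zeta)}\kappa.
$$
Thus $\kappa\{G-G(1)\}$ is admissible at level $\kappa G(1)$. In particular, $\eta(\delta)\ge\kappa^2\ge2\delta$.

For $\delta\le1/20$, Theorem 3.1 and part 1 of Theorem 3.2 imply $a^*(\delta)\ge c/\delta$. Hence $\eta(\delta)\lesssim\delta$. □

# 6 Proof of Auxiliary Lemmas

### Proof of Lemma 5.1

Differentiation gives $A_1=1$ and $A_{l+1}(y)=A_l'(y)+lyA_l(y)$. This proves the claims about $A_l$ and the signs of the $c_k$.

The continuation is classical, and we recall the argument. The entire function $\Phi$ has no critical points. Continuation of its inverse along a path can therefore fail only if the lifted path tends to infinity while $\Phi$ tends to a finite limit $w$. Suppose this happens with $w\notin\{0,1\}$.

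Since $|\Phi|\to\infty$ along the imaginary axis, the lifted path eventually stays on one side of it. By symmetry we may take the right half-plane. There $1-\Phi(\zeta)=(1+o(1))\phi(\zeta)/\zeta$ uniformly, so $\phi(\zeta)/\zeta$ has a nonzero limit along the path. Its continuous logarithm then converges. Hence $\zeta^2/2+\log\zeta$ converges, which is impossible.

So $g$ continues along every path in the simply connected domain $\mathbb C\setminus J$, and the monodromy theorem applies. □

### Proof of Lemma 5.2

Expand $h=\sum_la_le_l(B_1-\theta,\dots,B_b-\theta)$ in elementary symmetric polynomials. These are orthogonal, with second moments $\binom blv^l$. Taking expectations at mean $\theta+x$ gives $P_h(\theta+x)=\sum_la_l\binom blx^l$. This proves the first equality in (4).

The second follows from the orthogonality of powers under radial weights and the beta integral
$$
\frac{b+1}\pi\int\frac{|w|^{2l}}{(1+|w|^2)^{b+2}}\,dA(w)=\binom bl^{-1}.
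$$
For the last claim, apply the Cauchy–Schwarz inequality and (6) to
$$
P_h(\zeta)=\sum_Nh(N)\binom bN\Big(\frac{1+\zeta}2\Big)^N\Big(\frac{1-\zeta}2\Big)^{b-N}.\qquad\square
$$

### Proof of Lemma 5.3

We use [16, Corollary 4.1]. Suppose $\boldsymbol\beta$ is $s$-sparse, the restricted eigenvalue of $\Sigma_{XX}$ is bounded below, and $n\ge As\log p$ for a sufficiently large constant $A$. Then the normal-score Lasso, with penalty a sufficiently large multiple of $\sqrt{\log p/n}$, satisfies
$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\lesssim s\sqrt{\log p/n}
$$
with probability at least $1-C/p$. Our assumptions imply these hypotheses, also for half of the sample. Since $\|\boldsymbol\beta\|_2^2\le M$, on this event $\|\hat{\boldsymbol\beta}\|_2\lesssim1$ and $\|\hat{\boldsymbol\beta}\|_1\lesssim\sqrt s$.

Let $\boldsymbol Z_j$ be the $j$th latent reference column. For square-integrable functions $h_j$,
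$$
\operatorname{Var}\sum_jh_j(\boldsymbol Z_j)\le M\sum_j\operatorname{Var}h_j(\boldsymbol Z_j). \tag{12}
$$
To see this standard inequality, expand in normalized Hermite polynomials. Distinct multi-indices are uncorrelated. For a multi-index of degree $l\ge1$, the covariance matrix across columns is the entrywise power $\Sigma_{XX}^{\circ l}$. Its norm is at most $M$ by the Schur product theorem.

The reference sample is independent of $\hat{\boldsymbol\beta}$. Write
$$
\hat{\boldsymbol\beta}^\top\hat{\boldsymbol\xi}-t=(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\boldsymbol\xi+\hat{\boldsymbol\beta}^\top(\hat{\boldsymbol\xi}-\boldsymbol\xi),
$$
and apply (12) and Chebyshev's inequality conditionally on $\hat{\boldsymbol\beta}$. With probability at least $0.9$,
$$
|\hat t-t|\le\varepsilon:=C\big(z_\delta s\sqrt{\log p/n}+\sqrt s\,\varepsilon_1+\varepsilon_2\big).
$$

Let $\hat Z(u)$ be the empirical $\Phi(u)$-quantile of the latent responses. Fix $|u|\le z_{\delta_0}$ and put $q=\Phi(-|u|)\ge\delta_0$. The corresponding normal tail probability of $\hat Z(u)$ is a uniform order statistic $U_{(l)}$ with $nq\le l\le nq+1$.

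Representing $U_{(l)}$ as a ratio of gamma variables shows that $\log(U_{(l)}/q)=O_P((nq)^{-1/2})$, uniformly for $nq\ge1$. Also $U_{(l)}\le3/4$ with probability tending to one. The derivative of $z_q$ with respect to $\log q$ has magnitude $q/\phi(z_q)\asymp\{\log(1/q)\}^{-1/2}$. Therefore $|\hat Z(u)-u|\lesssim r(n,\delta_0)$ with probability at least $0.95$.

Apply this at the two deterministic points $t\pm\varepsilon$, truncated to $[-z_{\delta_0},z_{\delta_0}]$. By monotonicity of $\hat Z$, with probability at least $0.8$,
$$
|\hat Z(\hat t)-t|\lesssim\varepsilon+r(n,\delta_0).
$$
Since $f_0(\hat\mu)=\hat Z(\hat t)$, Condition 2 completes the proof. □

### Proof of Lemma 5.4

Let $\boldsymbol Z$ have the original Gaussian law, with precision matrix $\Omega$, and let $j$ be the perturbed coordinate. By a change of variables, the divergence is
$$
E\Big[\varepsilon T(Z_j)(\Omega\boldsymbol Z)_j+\tfrac12\varepsilon^2\Omega_{jj}T(Z_j)^2-\log\{1+\varepsilon T'(Z_j)\}\Big].
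$$
Gaussian integration by parts turns the first term into $\varepsilon ET'(Z_j)$. Now use $x-\log(1+x)\le x^2/2$ for $x\ge0$, and $\Omega_{jj}\le M$.

Finally, $x=f^{-1}(y)$ satisfies $x\ge y-\varepsilon\ge y-w/2$. So $T(x)\ge1/2$ and $y-x=\varepsilon T(x)\ge\varepsilon/2$. □

### Proof of Lemma 5.5

Take $\Sigma_{XX}$ and $f_0$ to be the identity, and $x_j^*=z_\delta$ for all $j$. Put $\beta_j=1/(2k\Delta)$ for $j\le k$ and $\beta_j=-1/(2k\Delta)$ for $k<j\le2k$. The other coefficients are zero. Then $\rho=\|\boldsymbol\beta\|_2$ satisfies
$$
\rho^2=\frac1{2k\Delta^2}\le\frac1{2048(1+z_\delta)^2}.
$$
Given $\theta_j\in I$, put $q_j=(1-\theta_j)/2$, and give the $j$th reference coordinate the density
$$
\phi(x)\Big\{\frac{1-q_j}{1-\delta}1_{\{x\le z_\delta\}}+\frac{q_j}\delta1_{\{x>z_\delta\}}\Big\}.
$$
This defines a strictly increasing $f_j$ with $f_j(x_j^*)=g(\theta_j)$. The number of reference values at most $x_j^*$ is sufficient for $\theta_j$.

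Under $H_i$, draw the $\theta_j$ independently, from $\pi_i$ for $j\le k$ and from $\pi_0$ for $j>k$. The target $t$ has mean $i/2$ and variance at most $\rho^2z_\delta^2$. Hence $|t-i/2|\le1/10$ with probability at least $0.95$. On that event the parameter point satisfies Conditions 1–4.

If $R<1/8$, thresholding a suitable predictor at $1/4$ gives a test whose two error probabilities sum to at most $2(0.25+0.05)=0.6$.

In the new-scale design, take identity transformations for the training data, so that their law does not depend on the hypothesis. By sufficiency, every test has error sum at least $0.75$. This is a contradiction.

In the shared design, the responses also depend on the $\theta_j$. Compare with the experiment in which $Y\mid\boldsymbol X\sim N(\boldsymbol\beta^\top\boldsymbol X,1-\rho^2)$. In that experiment the counts are again sufficient. For fixed $(\theta_j)$, the divergence between the two experiments is
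$$
\frac n{2(1-\rho^2)}\,E\Big[\sum_j\beta_j\{f_j(X_j)-X_j\}\Big]^2. \tag{13}
$$
The monotone map $f_j$ is the optimal transport to $N(0,1)$. Talagrand's inequality $W_2^2(P,N(0,1))\le2\,\mathrm{KL}(P\,\|\,N(0,1))$ [12] gives, for $q_j\in[\delta,2\delta]$,
$$
E\{f_j(X_j)-X_j\}^2\le\frac{2(q_j-\delta)^2}{\delta(1-\delta)}\le3\delta.
$$
Also,
$$
|E\{f_j(X_j)-X_j\}|=\frac{\phi(z_\delta)(q_j-\delta)}{\delta(1-\delta)}\lesssim\delta z_\delta.
$$
By independence of the coordinates, (13) is $\lesssim n\rho^2(\delta+s\delta^2z_\delta^2)$. Under the additional hypothesis, Pinsker's inequality makes the two experiments differ by at most $0.05$ in total variation under each $H_i$. Every test then has error sum at least $0.65$, again a contradiction. □

### Proof of Lemma 5.6

Define
$$
\Psi(h;\pi_0,\pi_1)=\int(g-P_h)\,d(\pi_1-\pi_0)+\tau\Big[\sum_Nh(N)^2\{m_0(N)+m_1(N)\}\Big]^{1/2}.
$$
This function is continuous, convex in $h\in\mathbb R^{b+1}$, and concave on the weakly compact set of pairs of priors. By the Cauchy–Schwarz inequality, its infimum over $h$ is $\Delta$ if (5) holds, and $-\infty$ otherwise.

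Sion's minimax theorem therefore gives an $h$ with $\Psi\le2K\tau$ for every pair of priors. Two equal point masses give $(E_\theta h^2)^{1/2}\le2K$ on $I$. Two arbitrary point masses show that $g-P_h$ has oscillation at most $2K\tau$ on $I$. Since $g(0)=0$ and $|P_h(0)|\le2K$, the statistic $h-P_h(0)$ has both required properties. □
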